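# Source-Channel Separation over the Phase Fading Multiple-Access Relay Channel: A High-SNR Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossless transmission of correlated sources over the multiple-access relay channel with i.i.d. phase fading, when each receiving node knows only the phases of its incoming links. The transmitters have power $P$, the relay has power $P^{1+c}$ with $0<c<3/2$, and $P\to\infty$.

Suppose the two transmitters are received in the same amplitude ratio at the relay and at the destination. Then the sum pre-log is $1+2c/3$, and separation is first-order optimal for all sources whose relay side information is degraded. This converse uses the three-dimensional Kakeya maximal inequality from a recent preprint.

If the ratios differ, the optimal pre-log for sufficiently correlated integer-valued sources without side information is $\min\{1+c,\,5/4+c/2\}$. Separation falls strictly short of it whenever $c>7/16$. In a variant with one direct link and an orthogonal relay link, we exhibit an asymptotic bandwidth penalty of exactly $9/8$.

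## I. Introduction

In the multiple-access relay channel (MARC), two transmitters share a relay on the way to a common destination. For correlated sources, separate source and channel coding is generally suboptimal even without a relay [4], since correlated inputs can add coherently.

Phase fading removes this gain. Abi Abdallah et al. [5] proved that separation is optimal for the phase fading multiple-access channel. Building on the decode-and-forward (DF) capacity results of [3], Murin, Dabora and Gündüz [1], [2] proved the same for fading MARCs whose source-relay links are strong enough. Their explanation is that signals with independent uniform phases arrive uncorrelated [2, Remark 8].

Saffar et al. obtained similar theorems for phases that are constant over the block [6] and for time offsets [7]. In [6] they noted that their results also hold for i.i.d. phases, and they conjectured that the gain conditions are unnecessary.

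In each of these relay theorems, DF meets the cut-set bound. When the relay-destination link is the strongest, the two differ even in the pre-log. If the destination knows every channel coefficient, quantization at the relay closes this gap [8], [9]. In the model of [1], however, the destination does not know the relay's phases. The cost of missing channel knowledge has been studied for noncoherent diamond networks, using a modified cut-set bound [10]. For the Gaussian relay channel with known coefficients, converses such as [11] improve the cut-set bound by a bounded number of bits.

### Main Contributions

We consider the phase fading MARC of [1] at high signal-to-noise ratio (SNR), with relay power $P^{1+c}$ and $0<c<3/2$. Here DF has sum pre-log $1$, and the cut-set bound has sum pre-log $\min\{1+c,2\}$. We call the gains *matched* if the two transmitters are received in the same amplitude ratio at the relay and at the destination.

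For matched gains we find the optimal source-channel rate to first order, for all sources with degraded relay side information. Separation attains it, and the sum pre-log is $1+2c/3$. This converse relies on the Kakeya maximal theorem in the preprint [12], which builds on the work of Wang and Zahl [13].

For unmatched gains we find the optimal rate to first order for integer-valued sources whose difference has small entropy, without side information. These sources need not have a common part. For $c>7/16$ we prove that every separation-based scheme loses pre-log. For example, at $c=1/2$ joint coding attains $3/2$, while separation attains at most $25/17$. Thus the i.i.d.-phase form of the conjecture of [6] fails at first order in the model of [1], for almost every choice of gains. These results do not use [12].

Finally, we determine the sum pre-log for independent messages when one direct link is absent and the relay link is orthogonal. This gives an example in which the penalty of separation is exactly $9/8$.

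Section II describes the model. Section III states the achievable rates and the necessary conditions. Section IV contains the separation theorems and all proofs.

## II. Notations and Model

Logarithms are to base 2, and $j=\sqrt{-1}$. The Gaussian integer nearest to $z$ is $[z]\in\mathbb Z[j]$. We write $u\wedge v=\mathrm{Im}(\bar uv)$. Operations on sequences act coordinatewise. Integrals over phases use the uniform probability measure.

At each time, the destination and the relay receive
$$
\begin{aligned}
Y&=H_{11}X_1+H_{21}X_2+H_{31}X_3+Z,\\
Y_3&=H_{13}X_1+H_{23}X_2+Z_3 .
\end{aligned}\tag{1}
$$
Here $H_{li}=a_{li}e^{j\Theta_{li}}$, with fixed gains $a_{li}>0$. The phases are uniform and the noises are $\mathcal{CN}(0,1)$. All are independent of one another, of the sources, and across time.

The destination knows $\tilde H=(H_{11},H_{21},H_{31})$, the relay knows $(H_{13},H_{23})$, and the transmitters know no phases. Each symbol satisfies
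$$
\mathbb E|X_1|^2\le P,\qquad \mathbb E|X_2|^2\le P,\qquad \mathbb E|X_3|^2\le P^{1+c},
$$
where $0<c<3/2$ is fixed throughout. Define
$$
\theta=\Theta_{23}-\Theta_{13},\qquad \varphi=\Theta_{21}-\Theta_{11},\qquad \gamma=\frac{a_{21}a_{13}}{a_{11}a_{23}} .
$$
The gains are matched when $\gamma=1$.

The tuple $(S_1,S_2,W,W_3)$ is i.i.d. over finite alphabets, with a law that does not depend on $P$. In an $(m,n)$ code, Transmitter $i$ maps $S_i^m$ to $X_i^n$. The relay's input is a function of $W_3^m$ and its past observations. The destination estimates $(S_1^m,S_2^m)$ from $(Y^n,\tilde H^n,W^m)$.

A source-channel rate $\kappa$ is achievable if there are $(m,\lceil\kappa m\rceil)$ codes whose error probability vanishes as $m\to\infty$. The infimum of such rates is $\kappa^*(P)$.

Let $\mathcal C(P)$ be the capacity region of (1) for independent messages. The best rate under informational separation, $\kappa_{\rm sep}(P)$, is the infimum of $\kappa$ for which some $(R_1,R_2)\in\mathcal C(P)$ satisfies
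$$
H(S_1|S_2,W)\le\kappa R_1,\quad H(S_2|S_1,W)\le\kappa R_2,\quad H(S_1,S_2|W)\le\kappa(R_1+R_2).
$$
No restriction is placed on the relaying strategy. By the Slepian-Wolf theorem [22], $\kappa^*\le\kappa_{\rm sep}$.

Three pre-logs will appear. They correspond to forwarding, to joint coding, and to a bound for independent inputs:
$$
d_F=1+\frac{2c}{3},\qquad d_J=\min\Big\{1+c,\ \frac54+\frac c2\Big\},\qquad d_I=\frac{41+18c}{34}.
$$

## III. Source-Channel Coding at High SNR

### A. Achievable Rates

**Proposition 1.**

(a) If $0\le r_1,r_2\le1$ and $r_1+r_2\le d_F$, then there are $(R_1,R_2)\in\mathcal C(P)$ with $R_i/\log P\to r_i$.

(b) Let $\gamma\ne1$. Let the sources be integer-valued, without side information, and satisfy
$$
H(S_1-S_2)<\frac{\min\{2c,\ 3/2-c\}}{2d_J}\,H(S_1,S_2).\tag{2}
$$
Then $\limsup_{P\to\infty}\kappa^*\log P\le H(S_1,S_2)/d_J$.

*Proof.* See Section IV-A. ∎

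### B. Discussion

In part (a) the relay spends $\log P$ bits on its output and $\frac12\log P$ bits on $\theta$. Only two thirds of its bits describe the inputs.

Part (b) avoids describing $\theta$. Suppose Transmitter 2 conjugates its symbol, so that the relay sees $A+e^{j\theta}\bar B$. For every $\theta$,
$$
\mathrm{Im}\big(e^{-j\theta/2}(A+e^{j\theta}\bar B)\big)=\mathrm{Im}\big(e^{-j\theta/2}(A-B)\big).\tag{3}
$$
The relay can therefore decode $A-B$ when this difference has small entropy, although it can decode neither input. Given $A-B$, the destination must invert the map $A\mapsto A+\gamma e^{j\varphi}\bar A$. This is possible exactly when $\gamma\neq1$.

The use of identical linear encoders comes from Körner and Marton [14]. Decoding a function at a relay is the idea of compute-and-forward [15]. Alignment in one real dimension was used in [16], with phases known to the transmitters.

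### C. Necessary Conditions on the Achievable Source-Channel Rate

The last bound below uses the following result.

**Kakeya maximal theorem** [12, Thm. 1.1]. For $0<\delta<1$, let $K_\delta F(\omega)$ be the supremum of the averages of $|F|$ over tubes in $\mathbb R^3$ of length $1$, radius $\delta$ and direction $\omega$. For every $\epsilon>0$ there is $C_\epsilon$ such that
$$
\|K_\delta F\|_{L^3(S^2)}\le C_\epsilon\delta^{-\epsilon}\|F\|_{L^3(\mathbb R^3)}.\tag{4}
$$

**Proposition 2.** Let $h=H(S_1,S_2|W,W_3)$. Every achievable $\kappa$ satisfies
$$
\max\{H(S_1|S_2,W,W_3),\,H(S_2|S_1,W,W_3)\}\le\kappa(1+o(1))\log P,\tag{5a}
$$
$$
h\le\kappa(d_J+o(1))\log P,\tag{5b}
$$
$$
h-\tfrac1{17}I(S_1;S_2|W,W_3)\le\kappa(d_I+o(1))\log P.\tag{5c}
$$
If $\gamma=1$, then (4) implies in addition that
$$
h\le\kappa(d_F+o(1))\log P.\tag{5d}
$$
The $o(1)$ terms vanish as $P\to\infty$ and depend only on the channel. The same bounds hold for $\mathcal C(P)$, with $\kappa=1$ and independent messages of rates $R_1,R_2$ in place of the sources.

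*Proof.* See Sections IV-B to IV-D. ∎

## IV. Optimality of Source-Channel Separation at High SNR

We start with matched gains.

**Theorem 1** (using (4)). Let $\gamma=1$, and let $(S_1,S_2)-W-W_3$ be a Markov chain. Then
$$
\lim_{P\to\infty}\kappa^*\log P=\lim_{P\to\infty}\kappa_{\rm sep}\log P
=\max\Big\{H(S_1|S_2,W),\ H(S_2|S_1,W),\ \frac{H(S_1,S_2|W)}{1+2c/3}\Big\}.
$$

*Proof.* Denote the three entropies by $h_1,h_2,h$ and the maximum by $x$. The case $x=0$ is trivial. By the Markov condition, (5a) and (5d) give $\liminf\kappa^*\log P\ge x$.

Since $h_1+h_2\le h\le xd_F\le2x$, there are $r_i\in[h_i/x,1]$ with $r_1+r_2=h/x$. Proposition 1(a) then gives $\limsup\kappa_{\rm sep}\log P\le x$. ∎

Next we consider unmatched gains.

**Theorem 2.** Let $\gamma\ne1$. Let the sources be integer-valued, without side information, and satisfy (2). Then
$$
\lim_{P\to\infty}\kappa^*\log P=\frac{H(S_1,S_2)}{d_J},\qquad
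\liminf_{P\to\infty}\frac{\kappa_{\rm sep}}{\kappa^*}\ge\frac{d_J}{d_I}.
$$
The last ratio exceeds $1$ for $7/16<c<3/2$.

*Proof.* The limit follows from Proposition 1(b) and (5b). For independent messages, (5c) gives $R_1+R_2\le(d_I+o(1))\log P$. Hence $\liminf\kappa_{\rm sep}\log P\ge H(S_1,S_2)/d_I$. Finally, $d_I<1+c$ when $c>7/16$, and $d_I<5/4+c/2$ when $c<3/2$. ∎

**Corollary.** Let $7/16<c<3/2$. Then $\kappa_{\rm sep}/\kappa^*\to1$ for every source pair of positive entropy without side information if and only if
$$
a_{11}a_{23}=a_{21}a_{13}.
$$
The "if" direction uses (4).

*Proof.* It remains to exhibit sources satisfying (2). Take uniform bits that differ with probability $p$. Then $H(S_1-S_2)=h_b(p)+p$ and $H(S_1,S_2)=1+h_b(p)$, where $h_b$ is the binary entropy function. So (2) holds for small $p>0$. ∎

*Remark 1.* At $c=1/2$ one may take $p=0.04$. These sources have full support, and hence no common part. Their optimal pre-log is $3/2$ for every $\gamma\neq1$, and it drops to $4/3$ at $\gamma=1$.

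*Remark 2.* For $\gamma\ne1$, the sum pre-log of (1) with independent messages lies between $d_F$ and $\min\{d_I,d_J\}$. We do not determine it. We also do not settle the corollary for $c\le7/16$, or the conjecture of [6] for phases that are constant over the block.

### A. Achievability Proof

In this subsection, "w.h.p." means with probability tending to one as $P\to\infty$.

#### 1) Reduction to short codes

Fix $n$. Suppose that for each $P$ there is an $(m,n)$ code that succeeds w.h.p., with $m/\log P\to\mu>0$. Apply it to many independent source blocks.

By Fano's inequality, a block has entropy $o(\log P)$ given its estimate. By the Slepian-Wolf theorem, a further $o(\log P)$ bits per block from each transmitter make the overall error probability vanish. Each transmitter alone can communicate at a rate of order $\log P$, so these bits take $o(1)$ channel uses per block. Hence $\limsup\kappa^*\log P\le n/\mu$.

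The same argument applies to independent messages. It therefore suffices to construct such short codes.

#### 2) Code construction

All inputs will obey peak power constraints, and w.h.p. all noise samples have modulus at most $\log P$.

The relay uses a square grid of spacing $\sqrt P\log P$. The other signals at the destination are $O(\sqrt P)$, so the destination can detect and subtract the relay's symbol. This provides $(c-o(1))\log P$ bits per channel use.

Time is divided into frames of $n$ slots, and the relay sends its bits about each frame during the next one. The loss from the final frame vanishes as the number of frames grows. We design the code for a rational number slightly below $c$, which we again call $c$, and pass to the limit at the end.

Fix a small $\epsilon>0$, a prime $q=\Theta(P^{1/2-\epsilon})$, and $\eta=P^{\epsilon/2}$. Identify $\mathbb F_q^2$ with the Gaussian integers whose real and imaginary parts lie in $\{0,\dots,q-1\}$. There are three kinds of slot, carrying symbols $A,B\in\mathbb F_q^2$.

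*Direct slot.* One transmitter sends a symbol scaled by $\eta$, and the other is silent. The destination obtains $2\log q$ bits.

*Forwarding slot.* The inputs are $\eta A/a_{13}$ and $\eta B/a_{23}$. The relay describes $[e^{-j\Theta_{13}}Y_3]$ and an estimate $\hat\theta$ within $P^{-1/2}$ of $\theta$. This takes at most $\frac32\log P+O(1)$ bits.

The destination then knows $A+e^{j\hat\theta}B$ and $A+\gamma e^{j\varphi}B$ to within $O(\eta^{-1}\log P)$. W.h.p. $|e^{j\hat\theta}-\gamma e^{j\varphi}|\ge1/\log P$. So the destination recovers both symbols, that is, $4\log q$ bits.

*Conjugate slot.* The inputs are $\eta A/a_{13}$ and $\eta\bar B/a_{23}$.

For part (a), use forwarding in a fraction $2c/3$ of the slots, divide the remaining slots between the transmitters, and let $\epsilon\to0$.

#### 3) Encoding for part (b)

The numbers of direct, forwarding and conjugate slots are
$$
n_1=n(1-2c)^+,\qquad n_2=n(c-\tfrac12)^+,\qquad n_3=n\min\{2c,\tfrac32-c\}.
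$$
They satisfy $\frac32n_2+\frac12n_3=nc$ and $2n_1+4n_2+3n_3=2nd_J$. Put $D=S_1-S_2$ and
$$
m=\Big\lfloor\frac{2nd_J\log q}{H(S_1,S_2)+6\epsilon}\Big\rfloor,\qquad
r=\big\lfloor n_3\log q-m(H(D)+2\epsilon)\big\rfloor .
$$
By (2), $r\ge0$ when $\epsilon$ is small.

Draw the following independently and uniformly:

- a matrix $G\in\mathbb F_q^{2n_3\times m}$;
- a bin index $i(\mathbf s_2)\in\{1,\dots,2^r\}$ for each sequence $\mathbf s_2$;
- a vector $\mathbf w(i)\in\mathbb F_q^{2n_3}$ for each bin.

The conjugate slots carry
$$
\mathbf A=G\mathbf s_1,\qquad \mathbf B=G\mathbf s_2-\mathbf w(i(\mathbf s_2))\pmod q .
$$
The other slots carry further independent random bin indices of $\mathbf s_1$ and $\mathbf s_2$. All direct slots go to Transmitter 1.

#### 4) Decoding and error probability

Let $\mathbf d=\mathbf s_1-\mathbf s_2$, and let $\mathbf C=\mathbf A-\mathbf B$, computed in $\mathbb Z[j]^{n_3}$. Then $\mathbf C\equiv G\mathbf d+\mathbf w(i)\pmod q$. By (3), the relay has an estimate of each $\mathrm{Im}(e^{-j\theta_t/2}C_t)$ with error $o(1)$.

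The relay looks for a triple $(\mathbf d',i',\mathbf C')$ such that:

- $\mathbf d'$ is weakly $\epsilon$-typical;
- $\mathbf C'\equiv G\mathbf d'+\mathbf w(i')\pmod q$, with real and imaginary parts in $(-q,q)$;
- each $\mathrm{Im}(e^{-j\theta_t/2}C'_t)$ is within $1$ of its estimate.

The true triple passes w.h.p. For any other triple that passes, each $C'_t-C_t$ lies in a rectangle of width $4$ and length $O(q)$ determined by $\theta_t$.

If $(\mathbf d',i')\ne(\mathbf d,i)$ and $q$ is large, then $\mathbf C'-\mathbf C$ is uniform modulo $q$ and independent of the phases. Such a pair therefore passes with probability $O(q^{-n_3})$. There are at most $q^{n_3}2^{-m\epsilon}$ pairs, so w.h.p. none passes.

If only $\mathbf C'$ is wrong, then some $C'_t-C_t$ equals $q$ times one of boundedly many nonzero Gaussian integers. It falls in the rectangle with probability $O(1/q)$.

Thus the relay finds $(\mathbf d,i,\mathbf C)$ w.h.p. It forwards this triple using $n_3\log q+O(1)\le\frac12n_3\log P$ bits.

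Using $\mathbf C$, the destination obtains $A_t+\gamma e^{j\varphi_t}\bar A_t$ to within $o(1)$. Since $|z+\gamma e^{j\varphi}\bar z|\ge|1-\gamma||z|$, it recovers $\mathbf A$.

Finally, the destination tests the sequences $\mathbf s_1'$ that are jointly typical with $\mathbf d$. There are at most $2^{m(H(S_1|D)+2\epsilon)}$ of them. A wrong pair $(\mathbf s_1',\mathbf s_1'-\mathbf d)$ agrees with $\mathbf A$ and all bin indices with probability $2^{-r}q^{-(2n_1+4n_2+2n_3)}$.

Because $H(D)+H(S_1|D)=H(S_1,S_2)$, the union bound is at most $2^{1-2m\epsilon}$. Fixing a good realization of the code and letting $\epsilon\to0$ proves part (b). ∎

### B. Converse Proof: Reduction to a Discrete Model

For (5a), give the destination $Y_3^n$, $W_3^m$, all phases and the other source. It can then cancel two of the three inputs. Fano's inequality gives the bound $\kappa\log(1+(a_{i1}^2+a_{i3}^2)P)$ for source $i$.

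For the other bounds, fix a large $P$ and a reliable code with $n$ large, and let $S=(S_1^m,S_2^m)$. All information quantities and conditional laws below are implicitly conditioned on $(W^m,W_3^m)$. In particular, $H(S)=mh$. The argument is unchanged when $S$ is a pair of independent messages.

We write $x\lesssim y$ for $x\le y+O(n\log\log P)$. Implied constants depend only on the gains, unless a subscript indicates otherwise.

Define the length-$n$ sequences
$$
A=[a_{13}X_1^n],\qquad B=[a_{23}X_2^n],\qquad J=[a_{31}X_3^n],
$$
$$
V=[A+e^{j\theta}B],\qquad U=[A+\gamma e^{j\varphi}B],
$$
and put $X=(A,B)$. The sequence $\theta$ is independent of $X$, and $\varphi$ is independent of $(X,\theta,J)$. The proof compares
$$
K=H(X|V,\theta,J)\qquad\text{and}\qquad \nu=H(J|X).
$$
The first is the relay's uncertainty about the inputs. The second is the part of the relay's transmission that is unrelated to the inputs. Note that $I(\theta;X,J)=I(\theta;J|X)\le\nu$.

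**Lemma 1.**
$$
H(X|U,J,\varphi)\lesssim0,\qquad H(X)\gtrsim mh,\tag{6}
$$
$$
H(X)+\nu\lesssim(1+c)\,n\log P,\qquad K\gtrsim H(X)-n\log P.\tag{7}
$$

*Proof.* We use two consequences of the Gaussian maximum entropy bound.

- If a vector in $\mathbb Z[j]^n$ is within mean square distance $n\sigma^2$ of a function of $\Omega$, then its entropy given $\Omega$ is at most $n\log(1+\sigma^2)+O(n)$.
- Suppose an output is a function of $\Omega$, plus a coordinatewise bounded term, plus independent unit Gaussian noise. Then its mutual information with $S$ given $\Omega$ is $O(n)$.

Up to a bounded term and noise, $Y^n$ equals $(a_{11}/a_{13})e^{j\Theta_{11}}U+e^{j\Theta_{31}}J$. With Fano's inequality, this gives
$$
H(S|U,J,\varphi)=H(S|U,J,\tilde H^n)\le H(S|Y^n,\tilde H^n)+I(S;Y^n|U,J,\tilde H^n)=O(n).
$$
This proves the first part of (6). It also shows that $H(S|X,J)=O(n)$.

Similarly, $Y_3^n$ equals $e^{j\Theta_{13}}V$ up to a bounded term and noise. Since $J$ is a function of $(Y_3^n,\Theta_{13},\theta)$,
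$$
I(S;J|V,\theta)\le I(S;Y_3^n|V,\theta,\Theta_{13})=O(n).
$$
Hence $K\ge H(X|V,\theta)-O(n)\ge H(X)-H(V)-O(n)$, which gives the second part of (7).

Also, $I(S;J|X)\le I(S;J|X,\theta)\le I(S;J|V,\theta)$. Therefore $H(S|X)=I(S;J|X)+H(S|X,J)=O(n)$, which gives the second part of (6).

Finally,
$$
H(X,J)\le H(S,J)\le I(S,J;Y^n|\tilde H^n)+H(S|Y^n,\tilde H^n)+H(J|S,Y^n,\tilde H^n).
$$
The first term is at most $(1+c)n\log P+O(n)$, and the other two are $O(n)$. ∎

### C. Converse Proof: Arbitrary Gains

**Lemma 2.**
$$
K-\nu\lesssim\tfrac12\,n\log P,\tag{8}
$$
$$
9(K-\nu)\lesssim H(A)+H(B)+\tfrac52\,n\log P.\tag{9}
$$

These inequalities imply (5b) and (5c). Indeed, Lemma 1 gives $mh\lesssim(1+c)n\log P$ and
$$
K-\nu\gtrsim2mh-(2+c)n\log P .
$$
With (8), these yield (5b). With (9) and $H(A)+H(B)\le m\big(h+I(S_1;S_2|W,W_3)\big)$, they yield (5c).

The proof of (8) is an entropic form of the aligned image sets argument of Davoodi and Jafar [17]. For (9) we take two conditionally independent copies, a device due to Zhang and Yeung [18], and count the resulting triangles.

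*Proof of Lemma 2.* For $x\ge0$, let $\langle x\rangle$ be the largest power of two not exceeding $1+x$.

*Step 1: one copy.* Let $X'=(A',B')$ be a conditionally independent copy of $X$ given $(V,\theta,J)$. Put $u=A-A'$ and $v=B-B'$. Both inputs produce $V$, so
$$
|u_t+e^{j\theta_t}v_t|\le2\quad\text{for all }t.\tag{10}
$$
Let $R_t=\langle|v_t|\rangle$, $\ell=\sum_t\mathbb E\log R_t$ and $J^*=(J,R^n)$. The power constraint gives $\ell\lesssim\frac12n\log P$. A nonnegative integer random variable with mean $\mu$ has entropy at most $\log(e(1+\mu))$. Applying this to $\log R_t$ gives $H(R^n)\lesssim0$.

Given $(X,X')$, inequality (10) confines each $\theta_t$ to a set of measure $O(1/R_t)$. Thus $I(\theta;X,X')\gtrsim\ell$, and so $I(X';\theta|X,J)\gtrsim\ell-\nu$. Since $H(X'|X,J,\theta)=K$,
$$
g:=H(X'|X,J^*)\gtrsim K-\nu+\ell.\tag{11}
$$

All copies are generated independently of $\varphi$. Let $U'=[A'+\gamma e^{j\varphi}B']$. The pair $(X',J)$ has the law of $(X,J)$. Hence (6) implies, for any collection $\Omega$ of the inputs and their copies,
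$$
H(X'|\Omega,J^*)\lesssim H(U'|\Omega,R^n,\varphi).\tag{12}
$$
Given $(X,R^n,\varphi)$, the symbol $U'_t$ takes $O(R_t^2)$ values. Therefore $g\lesssim2\ell$, and (11) proves (8).

For the rest of the proof put $\Delta=2\ell-g$. Then (11) reads
$$
K-\nu\lesssim\ell-\Delta.\tag{13}
$$

*Step 2: a second copy.* Let $X''=(A'',B'')$ be a conditionally independent copy of $X$ given $(X',J^*)$, and define $U''$ accordingly. Inequality (12) also holds for $(X'',U'')$. Put $\tilde u=A''-A'$ and $\tilde v=B''-B'$. In each coordinate, with the time index omitted,
$$
R-1\le|v|,|\tilde v|<2R,\qquad \big||u|-|v|\big|\le2,\qquad\big||\tilde u|-|\tilde v|\big|\le2.\tag{14}
$$
The pair $(X,X')$ is exchangeable given $J^*$, so $H(X''|X,X',J^*)=g$. By (12) and (14), $H(X''|X,J^*)\lesssim2\ell$. The chain rule now gives
$$
g_2:=H(X'|X,X'',J^*)=2g-H(X''|X,J^*)\gtrsim2\ell-2\Delta.\tag{15}
$$

*Step 3: counting in one coordinate.* Define
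$$
\sigma_A=\Big\langle\frac{|u\wedge\tilde u|}R\Big\rangle,\qquad
\sigma_B=\Big\langle\frac{|v\wedge\tilde v|}R\Big\rangle,\qquad
\tau=\big\langle\min\{|A-A''|,|B-B''|\}\big\rangle .
$$
Let $\sigma_+$ and $\sigma_-$ be the larger and the smaller of $\sigma_A,\sigma_B$. All these numbers lie between $1$ and $O(R)$. With $R,\sigma_A,\sigma_B,\tau,\varphi$ fixed, we establish four counts.

*(i) Given $(X,X')$, the symbol $U''$ takes $O(R\tau)$ values.*

Suppose $|A''-A|\le2\tau$. Then (14) gives $|\tilde v|=|v|+O(\tau)$. So $U''$ lies within $O(\tau)$ of the circle with center $A+\gamma e^{j\varphi}B'$ and radius $\gamma|v|$.

Otherwise $|B''-B|\le2\tau$. Then $U''$ lies within $O(\tau)$ of the circle with center $A'+\gamma e^{j\varphi}B$ and radius $|u|$.

*(ii) Given $(X,X')$, the symbol $U''$ takes $O(R\sigma_+)$ values.*

This is trivial for $R<8$. Otherwise $|u|,|v|\ge R/2$. Hence, for some real $x,y$,
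$$
\tilde u=x\,u/|u|+O(\sigma_+),\qquad \tilde v=y\,v/|v|+O(\sigma_+).
$$
By (14), $y=\pm x+O(\sigma_+)$. So $U''$ lies within $O(\sigma_+)$ of one of two fixed segments of length $O(R)$.

*(iii) Given $(X,X'',B')$, the symbol $A'$ takes $O(R/\sigma_A)$ values. The same holds with the roles of $A$ and $B$ exchanged.*

Let $E$ be the union of the unit squares centered at the possible values of $A'$. By (14), the map
$$
z\mapsto\big(|z-A|^2,\ |z-A''|^2\big)
$$
sends $E$ into a square of side $O(R)$ centered at $(|v|^2,|\tilde v|^2)$. The first coordinate alone confines $E$ to an annulus of area $O(R)$. This suffices when $\sigma_A$ is below any fixed constant.

When $\sigma_A$ exceeds a large enough constant, $A\ne A''$, and the map is at most two-to-one. Its Jacobian on $E$ has modulus
$$
4|(A-z)\wedge(A''-z)|\ge4(\sigma_A-1)R-O(R)\ge R\sigma_A .
$$
Therefore $E$ has area $O(R/\sigma_A)$. The argument for $B'$ is identical.

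*(iv) Given $(X,X'')$, the pair $X'$ takes $O(R^3\sigma_-/(\tau\sigma_+))$ values.*

We first show that $A'$ takes $O(R^2\sigma_A/\tau)$ values. It lies within $O(R)$ of $A$, which suffices if $\tau=1$. If $\tau\ge2$, then $|A-A''|\ge\tau/2$. The distance from $A'$ to the line through $A$ and $A''$ is then
$$
\frac{|u\wedge\tilde u|}{|A-A''|}\le\frac{4R\sigma_A}{\tau}.
$$
The right side is bounded below by a positive constant, so the count follows.

By (iii), each $A'$ allows $O(R/\sigma_B)$ values of $B'$. This gives $O(R^3\sigma_A/(\tau\sigma_B))$ pairs. Exchange $A$ and $B$ and take the smaller of the two bounds.

*Step 4: from counts to entropies.* As in Step 1, the sequences $\sigma_A^n,\sigma_B^n,\tau^n$ have total entropy $O(n\log\log P)$. We may therefore condition on them. Define
$$
s_\pm=\sum_t\mathbb E\log\sigma_{\pm,t},\qquad s_0=\sum_t\mathbb E\log\tau_t .
$$
Apply (12) to $g=H(X''|X,X',J^*)$. Counts (i) and (ii) give $g\lesssim\ell+s_0$ and $g\lesssim\ell+s_+$. That is,
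$$
s_0\gtrsim\ell-\Delta,\qquad s_+\gtrsim\ell-\Delta .
$$
Count (iv) gives $g_2\lesssim3\ell+s_--s_0-s_+$. Together with (15), this yields
$$
s_-\gtrsim\ell-4\Delta .
$$
Now bound $g_2$ twice by (iii), revealing $B'$ first in one bound and $A'$ first in the other. Adding the two bounds gives
$$
2g_2\lesssim H(A)+H(B)+2\ell-s_+-s_-\lesssim H(A)+H(B)+5\Delta .
$$
By (15), $9\Delta\gtrsim4\ell-H(A)-H(B)$. Substituting in (13) gives
$$
9(K-\nu)\lesssim5\ell+H(A)+H(B),
$$
which proves (9). ∎

### D. Converse Proof: Matched Gains

Let $\gamma=1$ and $N=\sqrt P$. For $f\ge0$ on $\mathbb Z[j]\times[0,2\pi)$ and $a,b,y\in\mathbb Z[j]$, define
$$
Tf(a,b)=\int f([a+e^{j\theta}b],\theta)\,d\theta,\qquad
M_\varphi f(y)=\sup\{Tf(a,b):[a+e^{j\varphi}b]=y\}.
$$
Write $\|f\|^3=\sum_v\int f(v,\theta)^3d\theta$.

**Lemma 3.** For every $\epsilon>0$, every $\varphi$, and every axis-parallel square $\mathcal Q$ of side $N$,
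$$
\sum_{y\in\mathcal Q}M_\varphi f(y)^3= O_\epsilon(N^\epsilon)\,\|f\|^3 .
$$

*Proof.* We first restate (4). For $F\ge0$ on $\mathbb C\times\mathbb R$ and a fixed constant $C_0$, let
$$
F^*(w)=N^2\sup_{z\in\mathbb C}\int_{-1}^1\int_{|\xi|\le C_0/N}F(z+sw+\xi,s)\,d\xi\,ds .
$$
Then, for every square $\mathcal D\subset\mathbb C$ of side $2$,
$$
\int_{\mathcal D}(F^*)^3=O_\epsilon(N^\epsilon)\int F^3.\tag{16}
$$
Indeed, a measure-preserving shear centers $\mathcal D$ at the origin. Each region of integration is then covered by boundedly many unit tubes of radius $C_0/N$ parallel to $(w,1)$. The map from $w$ to this direction is bi-Lipschitz on $\mathcal D$, so (4) applies.

Next we straighten the curves $\theta\mapsto a+e^{j\theta}b$, using the Elekes-Sharir parametrization of rigid motions in the form of [19]. Put $x=\cot((\theta-\varphi)/2)$. Then
$$
e^{j(\theta-\varphi)}=1+\frac{2j}{x-j},
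$$
and the uniform measure on $\theta$ becomes $dx/(\pi(1+x^2))$.

Split the real line into $I_1=\{|x|\le1\}$ and $I_\rho=\{\rho/2<|x|\le\rho\}$ for $\rho=2,4,8,\dots$. On $I_\rho$ we have $\rho/2\le|x-j|\le2\rho$. Let $M^\rho$ denote $M_\varphi$ with the integral restricted to $x\in I_\rho$. With $x=\rho s$, define
$$
F_\rho(\xi,s)=f\Big(\Big[\frac{N\rho\,\xi}{x-j}\Big],\ \theta(x)\Big)\,\mathbf 1\{x\in I_\rho\}.
$$
Under the substitution $\zeta=N\rho\xi/(x-j)$, the measure $d\xi\,ds$ is comparable to $\rho N^{-2}d\zeta\,d\theta$. Hence
$$
\int F_\rho^3=O(\rho N^{-2})\|f\|^3 .
$$

Suppose $[a+e^{j\varphi}b]=y$, and let $\zeta$ lie in the unit square centered at $[a+e^{j\theta}b]$. Then
$$
\xi=\frac{(x-j)\zeta}{N\rho}=s\,\frac yN+\frac{2je^{j\varphi}b-jy}{N\rho}+O(1/N).
$$
This is a line of slope $y/N$, so the destination's observation is the direction of the line. Choosing $C_0$ large, we obtain
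$$
M^\rho f(y)=O(1/\rho)\,F_\rho^*(w)\qquad\text{whenever } |w-y/N|\le1/N .
$$
Cube this inequality, and average $w$ over the square of side $1/N$ centered at $y/N$. Summing over $y\in\mathcal Q$ and applying (16) gives
$$
\sum_{y\in\mathcal Q}M^\rho f(y)^3=O_\epsilon(\rho^{-2}N^\epsilon)\|f\|^3 .
$$
Since $\sum_\rho\rho^{-2/3}<\infty$, Minkowski's inequality completes the proof. ∎

We now pass from this norm bound to entropies, in the manner of [20]. Let $\Omega$ and $\Xi$ be discrete, and let $F_\Omega$ and $F$ be nonnegative functions. Jensen's inequality gives
$$
\mathbb E\log F_\Omega(\theta)\le I(\theta;\Omega)+\mathbb E\log\int F_\Omega\,d\theta,\tag{17}
$$
$$
\mathbb E\log F(\Xi)+H(\Xi)\le\log\sum_\xi F(\xi).\tag{18}
$$

Use the same symbols $T$ and $M_\varphi$ for the $n$-letter operators. By positivity, the $n$-letter $M_\varphi$ is dominated by the composition of its $n$ one-coordinate versions. So Lemma 3 holds on products of $n$ squares, with its constant raised to the power $n$.

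Let $f_J(v,\theta)$ be the cube root of the conditional density of $(V,\theta)$ given $J$. Then $\|f_J\|=1$. By (17) with $\Omega=(X,J)$, and because $Tf_J(X)\le M_\varphi f_J(U)$,
$$
I(\theta;J)-H(V|\theta,J)=3\,\mathbb E\log f_J(V,\theta)\le3I(\theta;X,J)+3\,\mathbb E\log M_\varphi f_J(U).
$$
The sequence $Q=[U/N]$ has entropy $O(n)$, and it confines $U$ to a product of squares of side $N$. Apply (18) conditionally on $(J,\varphi,Q)$, and then Lemma 3. This gives
$$
3\,\mathbb E\log M_\varphi f_J(U)+H(U|J,\varphi)\le\epsilon n\log P+O_\epsilon(n).
$$
On the other hand, (6) and the chain rule give
$$
H(U|J,\varphi)\gtrsim H(X|J)=K+H(V|\theta,J)+I(X;\theta|J).
$$
Combine these three displays, using $I(\theta;J)+I(X;\theta|J)=I(\theta;X,J)\le\nu$. The result is
$$
K\lesssim2\nu+\epsilon n\log P+O_\epsilon(n).
$$
By Lemma 1, $3mh\lesssim(3+2c+\epsilon)n\log P+O_\epsilon(n)$. Since $\epsilon$ is arbitrary, (5d) follows. This completes the proof of Proposition 2. ∎

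### E. MARCs with an Orthogonal Relay Link

The loss from separation can be found exactly in the following variant. Set $a_{21}=a_{31}=0$ in (1), and give the relay a noiseless link of $c\log P$ bits per channel use to the destination. This subsection does not use (4).

**Theorem 3.** In this variant, the sum capacity for independent messages is $(1+2c/3+o(1))\log P$.

Suppose in addition that $c=1/2$, that there is no side information, and that the sources are integer-valued with $H(S_1-S_2)<\frac14H(S_1,S_2)$. Then
$$
\lim_{P\to\infty}\kappa_{\rm sep}/\kappa^*=9/8 .
$$

The binary sources of Remark 1 satisfy this condition.

*Proof.* Here $\gamma=0$. Transmitter 2 can still communicate at a rate of order $\log P$ through the relay. So Section IV-A gives the pre-log pair $(1,2c/3)$, as well as Proposition 1(b).

For the converse, let $J$ be the relay's message, and note that $U=A$. The proof of Lemma 1 applies with $(Y^n,J)$ as the destination's output. The first part of (7) now follows from $H(X,J)\lesssim H(A)+H(J)$. Hence Lemma 2 and (5b) still hold.

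We use Bourgain's circular maximal theorem [21]: for $p>2$, the operator
$$
F\mapsto\sup_{r>0}\int|F(\cdot+re^{j\theta})|\,d\theta
$$
is bounded on $L^p(\mathbb C)$. For $f\ge0$ on $\mathbb Z[j]$, apply it to $F(z)=\sum_{|a'-z|\le3}f(a')$. This shows that
$$
M^\circ f(a)=\sup_{v\in\mathbb Z[j]}\int\sum_{a':\,|a'-a-e^{j\theta}v|\le2}f(a')\,d\theta
$$
is bounded on $\ell^p(\mathbb Z[j])$. By iteration, its $n$-letter version has norm $2^{O_p(n)}$.

Let $X'$ be the copy from Step 1 of Lemma 2. Let $f_{B',J}$ be the $p$-th root of the conditional probability mass function of $A'$ given $(B',J)$. Use (10), then (17) with $\Omega=(X,B',J)$, and then (18) conditionally on $(B',J)$:
$$
\begin{aligned}
-H(A|B,J)&=p\,\mathbb E\log f_{B',J}(A')\\
&\le p\,I(\theta;X,B',J)+p\,\mathbb E\log M^\circ f_{B',J}(A)\\
&\le p\,I(\theta;X,B',J)-H(A|B',J)+O_p(n).
\end{aligned}
$$
Put $\beta=H(B'|X,J)$, so that $\beta\le H(B)$. Since $H(B'|J)=H(B|J)$, inequality (6) gives
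$$
H(A|B',J)-H(A|B,J)=H(B'|A,J)-H(B|A,J)\gtrsim\beta .
$$
By (10), $H(B'|X,\theta,J)\gtrsim K$. Hence $I(\theta;X,B',J)\lesssim\nu+\beta-K$. Allowing constants to depend on $p$, we conclude that
$$
K\lesssim\nu+(1-1/p)H(B).\tag{19}
$$

For independent messages, $A$ and $B$ are independent. Therefore
$$
cn\log P\ge H(J|A)=I(B;J|A)+\nu\gtrsim H(B)+\nu .
$$
Together with (19), this gives $K+H(B)/p\lesssim cn\log P$. Both $K$ and $H(B)$ are $\gtrsim n(R_1+R_2)-n\log P$. Letting $P\to\infty$ and then $p\downarrow2$ yields $R_1+R_2\le(1+2c/3+o(1))\log P$.

Now let $c=1/2$. The stated condition implies (2), so $\kappa^*\log P\to\frac23H(S_1,S_2)$.

Both conditional entropies of the sources are at most $H(S_1-S_2)<\frac14H(S_1,S_2)$. The pre-log pair $(1,1/3)$ therefore meets the Slepian-Wolf conditions with $\kappa\log P\to\frac34H(S_1,S_2)$. The sum capacity shows that separation cannot do better. The ratio of the two limits is $9/8$. ∎
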